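# The Price of Violating the Recency Heuristic: Optimal Credit Assignment for Every Delay Distribution under Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard eligibility traces give the most credit to the latest stimuli, even when rewards are known to arrive late. Could a different algorithm use that knowledge to learn faster? What would it cost? We answer these questions for all algorithms with bounded memory, in a linear-Gaussian model whose rewards are spread over time by an arbitrary known delay distribution. For $d$ parameters, $n$ time steps, and $k\gtrsim\log n$ bits per parameter, we determine the minimax error up to absolute constants over a wide range of $n$. It is $d/(nJ)$ in prediction and $d/(n(J+1/d))$ in control, where $J$ is the value of an explicit linear program. It follows that: 1) one machine word per parameter matches every eligibility curve that satisfies the recency heuristic; 2) no prediction algorithm beats a single tuned exponential trace by more than a factor of order $k$, whatever the delay distribution, and this factor is attained; and 3) in control, nothing improves by more than a constant on the better of eligibility traces and direct policy search.

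## 1 Introduction

An agent that receives a reward must decide which of its earlier experiences were responsible. The usual rule in reinforcement learning (RL) is the *recency heuristic*, under which older experiences receive less credit (Sutton, 1984). TD($\lambda$) implements it with an exponentially fading trace (Sutton, 1988). The rule looks wrong when effects are known to lag their causes, and eligibility curves that peak after a delay go back to Klopf (1972).

Daley et al. (2024) studied this tension within temporal-difference (TD) learning. They identified nonincreasing curves with averages of $n$-step returns, which converge, and gave a delayed curve that diverges. They also suggested that a known delay should permit faster learning, perhaps with a differently formulated reinforcement signal. Whether that is so cannot be settled by analyzing one family of updates. It requires the best learning rate of *any* algorithm.

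That rate depends on memory. An agent that records its whole history can apply any curve it likes, whereas the appeal of a trace is that it stores one number per parameter. Ralambomihanta et al. (2025) found experimentally that longer delays call for more state per synapse. Existing theory treats parts of this problem separately. Bandits with delayed, aggregated rewards have been analyzed without memory limits (Pike-Burke et al., 2018; Cesa-Bianchi et al., 2018). Ryabchenko et al. (2025) limit the number of pending rounds, but each outcome is labeled with its cause. Wu et al. (2026) determine the cost of working memory in mean estimation, without delays. The space needed to compute a filter has been studied for sums (Braverman et al., 2020), for sliding windows and decaying sums (Datar et al., 2002; Cohen & Strauss, 2003; Feng & Meng, 2026), and for exact convolution (Andersson & Yehudayoff, 2025). Ganguli et al. (2008) study the memory curves of recurrent networks. None of these works gives the learning rate for a general delay distribution under a memory limit.

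We determine this rate, for both prediction and control, with constants that do not depend on the delay distribution. The lower bound applies to every agent, including TD methods with any reinforcement signal, replay buffers, and recurrent networks. It rests on the fact that any finite memory obeys a recency constraint at each temporal frequency. A network of quantized traces attains the bound. Comparing the result with ordinary traces shows that abandoning the recency heuristic can speed up learning, but only in proportion to the memory spent on it.

## 2 Background

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\asymp$ means equality up to such constants. Norms are Euclidean. We write $(f*x)_t=\sum_i f_ix_{t-i}$, $\mathrm e(\omega)=\exp(2\pi\sqrt{-1}\,\omega)$, and $\hat f(\omega)=\sum_i f_i\,\mathrm e(-i\omega)$. Frequencies $\omega$ lie on the circle $[0,1)$.

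**Delayed Rewards.** A *delay distribution* is a probability vector $g=(g_1,\dots,g_T)$. Padding with zeros, we take $T=2^L$. At each step $t=1,\dots,n$, the agent observes features $x_t\sim N(0,I_d)$ and a reward $R_t$, and takes an action $A_t\in\{-1,1\}$. The reward is

$$
R_t=\sum_{i=1}^T g_i\,A_{t-i}\,\theta^\top x_{t-i}+\xi_t,\qquad \xi_t\sim N(0,1). \tag{1}
$$

All features and noises are independent, and $x_t=0$ for $t\le0$. The agent knows $g$, and must output a unit vector $\hat\theta$ estimating the unknown unit vector $\theta$.

In *prediction*, $A_t=1$ always, and $\theta^\top x$ is the expected total reward following the stimulus $x$. In *control*, the agent chooses its actions. The policy $\operatorname{sign}(\hat\theta^\top x)$ falls short of the optimal average reward by exactly $\|\hat\theta-\theta\|^2/\sqrt{2\pi}$. We set $\chi=0$ for prediction and $\chi=1$ for control.

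**Agents with Bounded Memory.** An agent with $k$ bits per parameter has a state $M_t\in\{0,1\}^{kd}$, with $M_1$ fixed, and

$$
(A_t,M_{t+1})=\Phi_t(M_t,x_t,R_t,U),\qquad \hat\theta=\Phi_{n+1}(M_{n+1},U).
$$

The maps $\Phi_t$ are arbitrary measurable functions and may depend on $g,n,d,k$. The variable $U$ is an independent, read-only random seed. Only the writable state carried between steps is charged. The minimax error is

$$
\mathcal R=\inf_{\text{agents}}\ \sup_{\|\theta\|=1}\ \mathbb E\|\hat\theta-\theta\|^2 .
$$

**Eligibility Curves and the Recency Heuristic.** An eligibility curve is a nonzero, square-summable sequence $h=(h_i)_{i\ge1}$, and its trace is $z=h*x$. Following Daley et al. (2024), it satisfies the (weak) recency heuristic if $h_i\ge h_{i+1}\ge0$ for all $i$. We define its *efficiency* as

$$
\operatorname{eff}_g(h)=\langle g,h\rangle^2/\|h\|^2 .
$$

Accumulating the updates $R_tz_t$ gives error $O(d/(n\operatorname{eff}_g(h)))$, as we show in Section 5. The most efficient curve is $h=g$. This is the sense in which a known delay appears to favor non-recent credit assignment.

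## 3 Formalizing the Capacity for Credit Assignment

We split $g$ first by time scale and then by frequency. For $j\ge0$, let $\psi_j$ be the piecewise-linear tent that equals $1$ at $2^j$ and vanishes outside $(2^{j-1},2^{j+1})$. These tents sum to one on the positive integers. Define

$$
g^{(j)}_i=\psi_j(i)\,g_i,\qquad \mu_j=\sum_i g^{(j)}_i .
$$

Then $\sum_j\mu_j=1$, and $g^{(j)}=0$ for $j>L$.

The dyadic subintervals of $[0,1)$ form a binary tree. Its nodes at *level* $j$ have length $2^{-j}$, which is the frequency resolution of a signal lasting $2^j$ steps. The *energy* of a node $I$ at level $j$ is

$$
E_I=\int_I\big|\widehat{g^{(j)}}(\omega)\big|^2\,d\omega .
$$

Descending a branch means looking further into the past at a fixed frequency.

**Definition 1 (Recency Weights).** Numbers $w_I\in[0,1]$ are *recency weights* if $w_I\ge w_{I'}$ whenever $I'$ is a child of $I$.

**Definition 2 (Capacity).** The capacity of $g$ at budget $k$ is

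$$
J_g(k)=\max\Big\{\sum_Iw_IE_I:\ w\text{ are recency weights},\ \sum_Iw_I\le k\Big\}.
$$

This is a fractional form of tree approximation (Cohen et al., 2001). The capacity is nondecreasing in $k$ and saturates at $\sum_IE_I\asymp\|g\|^2$. Rescaling the weights, Parseval's identity, and the bound $|\widehat{g^{(j)}}|\le\mu_j$ give, respectively,

$$
J_g(sk)\le sJ_g(k)\ \ (s\ge1),\qquad J_g(k)\le\|g\|^2\le1,\qquad E_I\le2^{-j}\mu_j^2 . \tag{2}
$$

Our main result is that the capacity determines the optimal learning rate.

**Theorem 1.** *For every delay distribution $g$ and all integers $d\ge2$, $k\ge1$, $n\ge1$,*

$$
\mathcal R\ \ge\ c\,\min\Big\{1,\ \frac{d}{n\,(J_g(k)+\chi/d)}\Big\}.
$$

*If $k\ge C\log_2n$ and $8d^{\chi}T\le n\le2^d$, then the reverse inequality holds with $C$ in place of $c$.*

*Proof.* See Appendix A.4. ∎

The condition on $k$ allows a constant number of machine words per parameter. The next two sections explain the two halves of the theorem.

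## 4 Every Bounded Memory Obeys a Recency Constraint

A reward is informative to the extent that the agent can still recall what produced it. We therefore bound how much of a filtered input any finite-state process can recall. Below, $H$ denotes Shannon entropy in nats.

**Proposition 1.** *Let $\zeta_1,\dots,\zeta_n$ be independent. For $1\le t\le n$, let a finite-valued state $N_{t+1}$ and a vector $y_t\in\mathbb R^p$ be functions of $(N_t,\zeta_t)$. Let $N_t$ be constant for $t\le1$, and let $y_t=0$ for $t\le0$. Suppose that, for all $v,t,\ell$ and some nondecreasing function $K$,*

$$
\mathbb E\big[\exp\langle v,y_t\rangle\mid N_t\big]\le\exp(2\|v\|^2),\qquad H(N_t\mid N_{t-\ell})\le p\,K(\ell).
$$

*Then there are recency weights $w$, whose sum over levels $0,\dots,j$ is at most $C(1+K(2^j))$ for each $j$, such that every delay distribution satisfies*

$$
\frac1{np}\sum_{t=1}^n\mathbb E\,\big\|\mathbb E[(g*y)_t\mid N_t]\big\|^2\le C\sum_Iw_IE_I .
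$$

*Proof.* See Appendix A.1. ∎

The proposition assumes neither linearity nor time invariance. An agent may give more credit to old stimuli than to new ones, but to recall a frequency over a long time scale it must also pay for that frequency at all shorter scales.

The proof measures what the state knows conditionally on an earlier state, an idea that Braverman et al. (2020) used for sums of coin flips. We turn this into a family of quadratic forms that are subadditive in time and can be resolved by frequency.

## 5 Eligibility Traces Attain the Capacity

We allow a trace to be noisy and time-varying. For a scalar standard Gaussian stream $x$, a *linear trace* is a causally computed sequence $z=(z_t)_{4T<t\le n}$ of the form $z=Fx+\nu$. Here $F$ is a fixed real matrix, and $\nu$ is mean-zero noise independent of $x$.

Let $\kappa$ and $V$ be the averages of $\mathbb E[z_t(g*x)_t]$ and $\mathbb E z_t^2$ over these $n'=n-4T$ times. The efficiency of $z$ is $\kappa^2/V$. For $z=h*x$, it is at least $\operatorname{eff}_g(h)$.

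**Proposition 2.** *Let $n\ge8T$ and $A_t=1$. Apply an independent copy of a linear trace with $\kappa\neq0$ to each feature, and let $\tilde\theta=(n'\kappa)^{-1}\sum_{t>4T}R_tz_t$. Then $\mathbb E\|\tilde\theta-\theta\|^2\le CdV/(n\kappa^2)$.*

*Proof.* See Appendix A.2. ∎

**Proposition 3.** *Let $k\ge L+1$ and $8T\le n\le2^d$. There is a linear trace with efficiency at least $cJ_g(k)$ such that, with probability at least $1-1/n$, $d$ independent copies can be maintained for all $n$ steps in $Ckd$ bits.*

*Proof.* See Appendix A.3. ∎

The construction selects a subtree with $O(k)$ nodes and assigns an oscillating trace to each node. Storing these separately would take $O(\log T)$ bits per node. Feeding each from its parent at constant precision would accumulate error along the branches. We instead let each long branch share one accurate accumulator, which its nodes read coarsely. The average cost is then a constant number of bits per node.

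## 6 What Can Be Gained by Violating the Recency Heuristic?

Let $\operatorname{Rec}(g)$ be the supremum of $\operatorname{eff}_g(h)$ over curves that satisfy the recency heuristic. Let $\operatorname{Exp}(g)\le\operatorname{Rec}(g)$ be the supremum over the exponential curves $h_i=\lambda^i$, $0<\lambda<1$.

**Theorem 2.** *Let $k\ge L+1$.*

1. *Every delay distribution satisfies*
$$
c\operatorname{Rec}(g)\ \le\ J_g(k)\ \le\ Ck\operatorname{Exp}(g).
$$
2. *If $g$ is nonincreasing, then $J_g(k)\asymp\|g\|^2$, which is the capacity with unlimited memory.*
3. *The decreasing curve $h^\star_i=\sum_{j=0}^L2^{-j/2}\exp(-i/2^j)$ satisfies $J_g(k)\le Ck(L+1)\operatorname{eff}_g(h^\star)$ for every $g$. Conversely, if $k\le T$, then every curve $h$ satisfies $J_g(k)\ge ck\ln(T/k)\operatorname{eff}_g(h)$ for some $g$.*

*Proof.* See Appendix A.6. ∎

Combined with Theorem 1, part 1 says that $O(\log n)$ bits per parameter suffice to match any recency curve, exponential or not. At that budget, an agent with exact knowledge of the delays and unlimited computation improves on a tuned exponential trace by at most $O(\log n)$ in prediction.

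Part 3 concerns curves chosen without knowing $g$. When $k\le\sqrt T$, a long-tailed decreasing curve has the best worst-case ratio to the capacity among all curves, up to a constant. This parallels the benefit of long tails that Daley et al. (2024) observed in a different setting.

The factor $k$ in part 1 cannot be reduced, as delayed pulses show.

**Proposition 4.** *If $g$ is uniform on the lags $\tau+1,\dots,\tau+W$ and $k\ge L+1$, then*

$$
1/J_g(k)\asymp W+\tau/k .
$$

*Proof.* See Appendix A.5. ∎

An agent therefore cannot exploit timing information finer than $\tau/k$. For $W=1$, the best recency curve has efficiency $1/(\tau+1)$ and the matched curve has efficiency $1$. Any agent realizing a constant fraction of this gain in prediction needs $\Omega(\tau)$ bits per parameter.

## 7 Can Acting Substitute for Remembering?

In control, an agent can avoid temporal credit assignment. It can follow one policy for much longer than the delay, average the rewards, and then try another. Testing one policy per feature gives error $O(d^2/n)$ regardless of $g$. Vemula et al. (2019) compare particular methods of this kind with exploration in action space.

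An agent could also attempt something more elaborate. Its actions return to it through later rewards, so the environment can act as external memory. Our lower bound covers this by giving the agent its whole action history for free.

Theorem 1 shows that such strategies gain at most a constant factor. Traces are optimal when $J_g(k)\ge1/d$, and direct policy search is optimal otherwise. For the pulse in Proposition 4, under the conditions of Theorem 1, the optimal policy suboptimality is of order

$$
\min\Big\{1,\ \frac dn\,\min\Big(d,\ W+\frac\tau k\Big)\Big\}.
$$

## 8 Conclusion

We have determined how quickly a bounded-memory agent can learn from delayed rewards, for every delay distribution. The result gives a reason for the recency heuristic that does not depend on TD learning. Recency curves can be matched with one word per parameter, and any improvement on them in prediction requires a proportional number of bits. Changing the reinforcement signal cannot avoid this cost.

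Our model has independent Gaussian features and a fixed ratio of effect size to noise. The lower bound carries over to any class of partially observable environments containing it. The matching algorithms rely on the model, and they reinforce traces with rewards rather than bootstrapped errors. Finding the capacity for temporally correlated features, where the current observation itself carries information about the past, remains open.

## A Proofs

### A.1 Proof of Proposition 1

Set $y_t=0$ for $t>n$, and make $N_t$ constant for $t>n+1$. The moment assumption implies that the $y_t$ are martingale differences with $\mathbb E\|y_t\|^2\le4p$. For integers $a<b$ and a complex sequence $f$, define the positive semidefinite form

$$
Q_{a,b}(f)=\frac1{4np}\sum_{t\in\mathbb Z}\mathbb E\,\Big\|\mathbb E\Big[\sum_{a<i\le b}f_i\,y_{t-i}\ \Big|\ N_{t-b},N_{t-a}\Big]\Big\|^2 .
$$

A term vanishes when $N_{t-a}$ is constant, so at most $n$ terms are nonzero. Hence $Q_{a,b}(f)\le\|f\|^2$. Shifting $f$ and the window $(a,b]$ together leaves $Q$ unchanged. By Jensen's inequality, the quantity to be bounded is at most $4Q_{0,4T}(g)$.

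**Step 1: Subadditivity.** For $a<a'<b$,

$$
Q_{a,b}(f)\le Q_{a,a'}(f)+Q_{a',b}(f). \tag{3}
$$

To see this, take $r<s<t$, and let $Y_1$ and $Y_2$ be linear combinations of the $y$'s at times in $[r,s)$ and $[s,t)$. Given $N_s$, the pairs $(N_r,Y_1)$ and $(N_t,Y_2)$ are independent. Thus

$$
\mathbb E[Y_1+Y_2\mid N_r,N_s,N_t]=\mathbb E[Y_1\mid N_r,N_s]+\mathbb E[Y_2\mid N_s,N_t].
$$

Given $N_s$, the two terms are independent and the second has mean zero, so they are orthogonal. Removing $N_s$ from the conditioning on the left cannot increase the second moment. Summing over time proves (3).

**Step 2: The budget.** For $m\ge0$, let $\mathcal B_m$ be the set of integers in $(2^m,2^{m+1}]$, and let

$$
\beta_m=\sum_{i\in\mathcal B_m}Q_{0,2^{m+1}}(\mathbf 1_{\{i\}}).
$$

Fix $t$, put $r=t-2^{m+1}$ and $s=t-2^m$, and let $Y=(y_r,\dots,y_{s-1})$. Iterating the moment assumption gives $\mathbb E[\exp\langle v,Y\rangle\mid N_r]\le\exp(2\|v\|^2)$.

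By the variational formula for relative entropy, a law with mean $u$ therefore has divergence at least $\sup_v(\langle v,u\rangle-2\|v\|^2)=\|u\|^2/8$ from the law of $Y$ given $N_r$. With data processing and the Markov property, this yields

$$
\begin{aligned}
\tfrac18\,\mathbb E\|\mathbb E[Y\mid N_r,N_t]\|^2
&\le \mathrm I(Y;N_t\mid N_r)\le \mathrm I(N_s;N_t\mid N_r)\\
&=H(N_t\mid N_r)-H(N_t\mid N_s),
\end{aligned}
$$

where $\mathrm I$ is mutual information. The right side telescopes in $m$. Summing also over $t$ gives

$$
\sum_{m\le j}\beta_m\le2K(2^{j+1}). \tag{4}
$$

**Step 3: Resolving by frequency.** Write $\mathrm e_\omega(i)=\mathrm e(i\omega)$ and $\ell=2^{m+2}$, and define

$$
\rho_m(\omega)=2^{-m}Q_{0,\ell}(\mathrm e_\omega\mathbf 1_{\mathcal B_m}).
$$

This is a trigonometric polynomial of degree less than $2^m$ with values in $[0,1]$. By (3), $\int\rho_m\le2^{-m}\beta_m$. We claim that every $f$ supported in $(a+\ell,b-\ell]$ satisfies

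$$
Q_{a,b}(f)\le4\int|\hat f|^2\rho_m . \tag{5}
$$

Write $f=2^{-m}\sum_{s\in\mathbb Z}f\mathbf 1_{s+\mathcal B_m}$, and group the terms by $s\bmod\ell$. Within a group, the nonzero terms lie in disjoint windows $(s,s+\ell]\subset(a,b]$. Apply Cauchy–Schwarz across the $\ell$ groups and (3) within each:

$$
Q_{a,b}(f)\le4^{-m}\ell\sum_sQ_{0,\ell}(f_{s+\cdot}\,\mathbf 1_{\mathcal B_m}).
$$

Expanding the form and using $\sum_sf_{s+i}\overline{f_{s+i'}}=\int|\hat f(\omega)|^2\,\mathrm e((i-i')\omega)\,d\omega$ proves (5).

**Step 4: Shorter scales dominate longer ones.** Let $\mathcal F_N$ be the Fejér kernel, whose Fourier coefficients are $(1-|q|/N)_+$. For $m'\ge m+2$, apply (5) to $\mathrm e_\omega\mathbf 1_{\mathcal B_{m'}}$ on the window $(0,2^{m'+2}]$. The result is

$$
\rho_{m'}\le4\,\mathcal F_{2^{m'}}*\rho_m,
$$

with convolution on the circle. Since $\rho_m$ has degree less than $D=2^m$, comparing coefficients shows that, for $N\ge D$,

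$$
\mathcal F_N*\rho_m=(1-D/N)\,\rho_m+(D/N)\,\mathcal F_D*\rho_m .
$$

Consequently, with $\bar\rho_m=\rho_m+\mathcal F_{2^m}*\rho_m$,

$$
\rho_{m'}\le4\bar\rho_m\qquad\text{for all }m'\ge m+2 . \tag{6}
$$

**Step 5: The weights.** Put $w_I=1$ on levels $0,\dots,5$. On level $j\ge6$, put

$$
w_I=\sup_{\omega\in I}\ \sup_{m\ge j-4}\rho_m(\omega).
$$

These are recency weights. Bernstein's inequality states that $\int|P'|\le2\pi D\int|P|$ for a trigonometric polynomial $P$ of degree at most $D$. Together with (6), it gives

$$
\sum_{I\text{ at level }j}w_I\le4\Big(2^j\!\int\bar\rho_{j-6}+\int|\bar\rho_{j-6}'|\Big)\le C\beta_{j-6}.
$$

The claimed budget now follows from (4).

For $6\le j\le L$, apply (5) to $g^{(j)}$ with $m=j-4$ and the window $(2^{j-2},2^{j+2}]$. These windows are disjoint within each residue class of $j$ modulo $4$. Split $g$ into the four class sums and the six terms with $j\le5$. Cauchy–Schwarz and (3) give

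$$
Q_{0,4T}(g)\le10\Big(\sum_{j\le5}\|g^{(j)}\|^2+4\sum_{j\ge6}\int\big|\widehat{g^{(j)}}\big|^2\rho_{j-4}\Big)\le40\sum_Iw_IE_I . \qquad∎
$$

### A.2 Proof of Proposition 2

Let $G$ map a scalar stream $x$ to $((g*x)_t)_{4T<t\le n}$. Its operator norm is at most one. For coordinate $q$, let $R^{-q}=\xi+\sum_{q'\ne q}\theta_{q'}Gx^{q'}$. This vector has mean zero and covariance at most $2I$, and is independent of $z^q$. We have

$$
n'\kappa\,\tilde\theta_q=\langle R^{-q},z^q\rangle+\theta_q\langle Gx^q,Fx^q\rangle+\theta_q\langle Gx^q,\nu^q\rangle .
$$

The three terms have means $0$, $n'\kappa\theta_q$, and $0$. Their variances are at most $2n'V$, $2\|G^\top F\|_{\mathrm F}^2$, and $\mathbb E\|\nu\|^2$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Since $\|F\|_{\mathrm F}^2+\mathbb E\|\nu\|^2=n'V$, the variance of the sum is at most $Cn'V$. Sum over $q$ and use $n'\ge n/2$. ∎

### A.3 Proof of Proposition 3

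Write $J=J_g(k)$. A *subtree* is a set of nodes closed under taking ancestors.

**Step 1: Choosing a subtree.** Take optimal weights $w$ supported on levels at most $L$. The sets $\mathcal T_s=\{I:w_I>s\}$ are subtrees. For $s$ uniform on $(0,1)$, their mean size is at most $k$ and their mean total energy is $J$.

List $\mathcal T_s$ in depth-first preorder, and cut the list into at most $|\mathcal T_s|/k+1$ runs of at most $k$ nodes. A run together with the ancestors of its first node is a subtree with at most $k+L\le2k$ nodes. The mean number of runs is at most two. Hence some subtree $\mathcal T$ with $|\mathcal T|\le2k$ has total energy at least $J/2$.

For $I\in\mathcal T$ at level $j$, let $\omega_I$ maximize $|\widehat{g^{(j)}}|$ on the closure of $I$. Define

$$
\phi_I(i)=2^{-j/2}\psi_j(i)\,\mathrm e(i\omega_I),\qquad
\alpha_I=\sum_ig_i\overline{\phi_I(i)},\qquad
r_I(\omega)=1+2^j\operatorname{dist}(\omega,\omega_I).
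$$

Then $|\alpha_I|^2\ge E_I$, so $\mathcal E:=\sum_{I\in\mathcal T}|\alpha_I|^2\ge J/2$. The sequence $\psi_j$ sums to at most $2^{j+1}$, and its absolute second differences sum to at most $C2^{-j}$. Summation by parts therefore gives

$$
|\hat\phi_I|\le C2^{j/2}r_I^{-2}. \tag{7}
$$

**Step 2: Two estimates for atoms.** Call $\varphi_I$ an *atom* for a level-$j$ node $I\in\mathcal T$ if it is supported in $(2^{j-1},2^{j+2})$ and $|\hat\varphi_I|\le2^{j/2}r_I^{-3/2}$. Every family of atoms satisfies

$$
\Big\|\sum_{I\in\mathcal T}\alpha_I\varphi_I\Big\|^2\le C\mathcal E,\qquad
\sum_{I\in\mathcal T}|\langle g,\varphi_I\rangle|^2\le CJ. \tag{8}
$$

Within level $j$, we have $\sum_Ir_I^{-3/2}\le C$ pointwise and $\int r_I^{-3/2}\le C2^{-j}$. Cauchy–Schwarz gives $|\sum_I\alpha_I\hat\varphi_I|^2\le C2^j\sum_I|\alpha_I|^2r_I^{-3/2}$. Integrating proves the first estimate for one level. It extends to all levels because each lag lies in the supports of at most three of them.

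For the second estimate, $g=\sum_{s=-1}^2g^{(j+s)}$ on the support of $\varphi_I$, where $g^{(-1)}=0$. Let $I_q=I+q2^{-j}\pmod 1$. Parseval's identity and Cauchy–Schwarz give

$$
|\langle g^{(j+s)},\varphi_I\rangle|^2
\le C\int\big|\widehat{g^{(j+s)}}\big|^2r_I^{-3/2}
\le C\sum_{q\in\mathbb Z}(1+|q|)^{-3/2}\int_{I_q}\big|\widehat{g^{(j+s)}}\big|^2 .
$$

Depending on $s$, the last integral is at most the energy of the parent of $I_q$, of $I_q$, of its children, or of its grandchildren. For fixed $q$ and $s$, each node is counted at most twice as $I$ ranges over $\mathcal T$.

An ancestor at least $\log_2(1+|q|)$ levels above $I_q$ equals or is cyclically adjacent to an ancestor of $I$. All the counted nodes therefore lie in a subtree of size at most $Ck\log(2+|q|)$. By (2), its total energy is at most $CJ\log(2+|q|)$. Summing over $q$ and $s$ proves (8).

**Step 3: The network.** Partition $\mathcal T$ into *long paths* (Bender & Farach-Colton, 2004): remove a longest root-to-leaf path and recurse on the remaining components. For a path $P$, let $j_P$ be its top level, $m_P$ its number of nodes, and $\omega_P$ any point in its deepest interval.

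The network has one *unit* for each path and one for each node. A node unit $I$ has $j_I$ equal to its level and $m_I=0$. Each unit $v$ has a source $\sigma(v)$:

- The source of a node is the path containing it.
- The source of a nonroot path is the path containing the parent of its top node.
- The source of the root path is the input $x$.

Write $I\preceq v$ if $v$ is the node unit $I$ or one of its iterated sources. Two facts follow from the construction. The numbers $m_v$ strictly increase along a chain of sources. Also, at most $2^{m_v}$ nodes satisfy $I\preceq v$.

Let $\epsilon\le1/2$ be a power of two, to be fixed below. Unit $v$ has period $\ell_v=\max\{1,\epsilon2^{j_v-m_v}\}$ and an independent uniform offset $o_v$ modulo $\ell_v$. It emits the stream

$$
X^v_t=\mathbf 1\{t\equiv o_v\}\Big(\sum_{s=0}^{\ell_v-1}\mathrm e(s\,\omega_{\sigma(v)})\,X^{\sigma(v)}_{t-s}+\eta^v_t\Big). \tag{9}
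$$

The root path has period one and emits $x_t+\eta^v_t$. The $\eta^v_t$ are the rounding errors constructed in Step 5. They have mean zero, and can be taken independent of one another, the input, and the offsets. Their second moments do not depend on $t$ and are at most $4^{-m_v}\ell_v$. The trace is

$$
z=\operatorname{Re}\sum_{I\in\mathcal T}\alpha_I\,\phi_I*X^I .
$$

**Step 4: Efficiency.** Define the filter $b_v(s)=\ell_v^{-1}\mathrm e(s\,\omega_{\sigma(v)})$ for $0\le s<\ell_v$, and let $b^I$ be the convolution of all $b_v$ with $I\preceq v$. Since the $m_v$ along this chain are distinct, $b^I$ is supported in $[0,2\epsilon2^{j_I}]$. Thus $z_t$ involves only the last $4T$ steps. For $t>4T$, we may therefore compute moments as if the input were two-sided white noise.

Put $\delta_v(\omega)=(\ell_v-1)\operatorname{dist}(\omega,\omega_{\sigma(v)})$, with $\delta_v=0$ for the root path. Direct calculation gives

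$$
|\hat b_v|\le1,\quad |1-\hat b_v|\le\pi\delta_v,\quad 1-|\hat b_v|^2\le2\pi^2\delta_v^2,\quad
\sum_{q=0}^{\ell_v-1}|\hat b_v(\omega+q/\ell_v)|^2=1 . \tag{10}
$$

If $I\preceq v$ and $v$ is not the root path, then $\omega_I$ and $\omega_{\sigma(v)}$ lie in a common closed interval of length at most $2^{1-j_v}$. Hence, whenever $I\preceq v$,

$$
\delta_v\le2\epsilon\,2^{-m_v}r_I . \tag{11}
$$

Rewrite (9) as $X^v=b_v*X^{\sigma(v)}+\nu^v$, where

$$
\nu^v_t=\big(\ell_v\mathbf 1\{t\equiv o_v\}-1\big)\,(b_v*X^{\sigma(v)})_t+\mathbf 1\{t\equiv o_v\}\,\eta^v_t .
$$

This has mean zero given the input and the offsets and errors of all other units. Of any two distinct units, one is not an iterated source of the other. The processes $\nu^v$ are therefore uncorrelated with each other and with $x$.

The covariance of $\ell_v\mathbf 1\{t\equiv o_v\}-1$ at lag $s$ is $\sum_{q=1}^{\ell_v-1}\mathrm e(qs/\ell_v)$. By induction, each $X^v$ has a stationary covariance with a spectral density $D_v$, and $\nu^v$ has spectral density

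$$
\tilde D_v(\omega)=\sum_{q=1}^{\ell_v-1}\big(|\hat b_v|^2D_{\sigma(v)}\big)(\omega+q/\ell_v)+\mathbb E|\eta_t^v|^2/\ell_v .
$$

Since $D_v=|\hat b_v|^2D_{\sigma(v)}+\tilde D_v$, the last identity in (10) gives $\sup D_v\le\sup D_{\sigma(v)}+4^{-m_v}$. The input has density one, so every $D_v$ is at most $3$. Using (10) and (11),

$$
\tilde D_v\le3(1-|\hat b_v|^2)+4^{-m_v}\le C4^{-m_v}r_I^2\qquad\text{whenever }I\preceq v. \tag{12}
$$

Unrolling the network gives $z=\operatorname{Re}\big(f*x+\sum_vf_v*\nu^v\big)$, where

$$
f=\sum_I\alpha_I\,\phi_I*b^I,\qquad |\hat f_v|\le\sum_{I\preceq v}|\alpha_I|\,|\hat\phi_I| .
$$

By Cauchy–Schwarz, (7), and (12), the second moment of the noise part is at most

$$
\sum_v2^{m_v}\sum_{I\preceq v}|\alpha_I|^2\int|\hat\phi_I|^2\tilde D_v
\le C\sum_I|\alpha_I|^2\sum_{v:\,I\preceq v}2^{-m_v}\le C\mathcal E .
$$

Each $\phi_I*b^I$ is $C$ times an atom, so (8) gives $\|f\|^2\le C\mathcal E$. Thus $\mathbb Ez_t^2\le C\mathcal E$.

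Next, (10) and (11) give $|1-\widehat{b^I}|\le\min\{2,4\pi\epsilon r_I\}\le C\sqrt{\epsilon r_I}$. So $\phi_I*b^I-\phi_I$ is $C\sqrt\epsilon$ times an atom. By (8),

$$
\mathbb E[z_t(g*x)_t]=\operatorname{Re}\sum_if_ig_i\ge\mathcal E-C\sqrt{\epsilon\,\mathcal EJ}.
$$

No constant so far depends on $\epsilon$, and $J\le2\mathcal E$. We fix $\epsilon$ as an absolute constant small enough that the right side is at least $\mathcal E/2$.

For fixed offsets $o$, the process $z$ is a linear trace, with parameters $\kappa(o)$ and $V(o)$. Cauchy–Schwarz gives

$$
\mathbb E_o\big[\kappa(o)^2/V(o)\big]\ge\frac{(\mathbb E_o\kappa(o))^2}{\mathbb E_oV(o)}\ge cJ .
$$

We fix offsets attaining this bound and use them in all $d$ copies.

**Step 5: Storage.** We use subtractive dither (Schuchman, 1964). Identify $\mathbb C$ with $\mathbb R^2$, and let $[\cdot]$ round to $\mathbb Z^2$. To round $y$ with step $\Delta$, return $\Delta([y/\Delta+u]-u)$, where $u$ is a fresh uniform point of $[-\frac12,\frac12)^2$ taken from the seed. Conditionally on the entire input and all earlier dithers, the error is uniform on a centered square of side $\Delta$. Its second moment is $\Delta^2/6$. Only the lattice point needs to be stored.

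Let $\Delta_v$ be the largest power of two not exceeding $2^{-m_v}\sqrt{\ell_v}$. Each path $P$ has an accumulator

$$
\Sigma^P_t=\sum_{1\le s\le t}\mathrm e(-s\,\omega_P)X^P_s .
$$

If $\sigma(v)=P$, the sum in (9) equals $\mathrm e(t\omega_P)(\Sigma^P_t-\Sigma^P_{t-\ell_v})$. Unit $v$ evaluates it by rounding $\Sigma^P$ with step $\Delta_v$ at both ends of each period, with separate dithers. A path unit also rounds each increment of its own accumulator with step $\Delta_v$. The root path performs only this last rounding. So $\eta^v_t$ is a sum of at most three independent errors with deterministic phases, and $\mathbb E|\eta^v_t|^2\le\Delta_v^2/2$, as Step 3 required.

If $\sigma(v)=P$, then $j_P\le j_v\le j_P+m_P$ and $m_v<m_P$. Hence $\ell_P$ divides $\ell_v$, $\ell_v\le4^{m_P}\ell_P$, and $\Delta_v$ divides $2^{2m_P+1}\Delta_P$. The state consists of three kinds of data.

- Each path stores $\Sigma^P_t$ modulo $2^{2m_P+1}\Delta_P\mathbb Z^2$. The accumulator lies in a translate of $\Delta_P\mathbb Z^2$ determined by the seed, so this takes $4m_P+2$ bits.
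- Each unit $v$ with source $P$ stores the counter $[\Sigma^P_t/\Delta_v]-[\Sigma^P_{t_0}/\Delta_v+u]$, where $t_0$ begins its current period. The counter's increments, and its correction for the dither at the end of the period, are determined by the stored residue, the current increment of $\Sigma^P$, and the seed.
- Each node stores the final counters of its last $2/\epsilon+1$ periods. These determine $(\phi_I*X^I)_t$.

There are $O(k)$ counters, and $\sum_Pm_P=|\mathcal T|\le2k$. A counter of unit $v$ has magnitude at most $3+2^{m_v+1}|Z|$, where

$$
Z=(\Sigma^P_t-\Sigma^P_{t'})/\sqrt{\ell_v}\quad\text{for some }0\le t-t'\le\ell_v .
$$

Because the periods divide one another along the chain of sources, this difference involves at most $\ell_v$ inputs and at most $\ell_v/\ell_{v'}$ errors $\eta^{v'}$ from each iterated source $v'$. Each appears once, with a coefficient of modulus one. Thus $Z$ is a linear combination of independent centered Gaussian and uniform variables, with $\mathbb E|Z|^2\le3$. It follows that $\mathbb E\exp(|Z|^2/C)\le2$.

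A self-delimiting code stores the counter in $C(1+m_v+|Z|^2)$ bits. One copy of the network therefore uses at most $Ck(1+\bar Z)$ bits, where $\bar Z$ is the average of $|Z|^2$ over its counters. Jensen's inequality gives $\mathbb E\exp(\bar Z/C)\le2$. For $d$ independent copies and a large enough absolute constant $C'$, Markov's inequality gives

$$
\Pr(\bar Z_1+\dots+\bar Z_d>C'd)\le2^d\exp(-C'd/C)\le4^{-d}\le n^{-2}.
$$

A union bound over the $n$ steps completes the proof. ∎

### A.4 Proof of Theorem 1

**Lower bound.** We bound the Fisher information in the agent's state through a conditional score, as Barnes et al. (2020) do for quantized messages. We then apply a spherical version of the van Trees argument (Gill & Levit, 1995).

Fix an agent and a unit vector $\theta$, and let $p=d-1$. Let $x^\perp_t$ be the projection of $x_t$ orthogonal to $\theta$. Through (14), we condition on $\mathcal G=(U,(\theta^\top x_t)_{t\le n})$. The pairs $\zeta_t=(x^\perp_t,\xi_t)$ remain independent standard Gaussians. Define

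$$
N_t=(M_t,A_1,\dots,A_{t-1}).
$$

By (1), $R_t$ is a function of $(N_t,\xi_t)$. So $N_{t+1}$ and $A_tx^\perp_t$ are functions of $(N_t,\zeta_t)$. Moreover, $H(N_t\mid N_{t-\ell})\le kd+\chi\ell$.

Put $\bar y_t=\mathbb E[A_tx^\perp_t\mid N_t]$ and $y_t=A_tx^\perp_t-\bar y_t$. For $v\perp\theta$, the variable $B=\langle v,A_tx^\perp_t\rangle$ satisfies $|B|=|\langle v,x_t^\perp\rangle|$. Hence $\|\bar y_t\|\le1$, and $\bar y_t=0$ in prediction. If $B'$ is an independent copy of $B$ given $N_t$, then convexity gives

$$
\mathbb E[\exp\langle v,y_t\rangle\mid N_t]\le\mathbb E[\cosh(B-B')\mid N_t]\le\mathbb E[\cosh 2B\mid N_t]=\exp(2\|v\|^2).
$$

Proposition 1 now supplies recency weights whose sum through level $j$ is at most $C(k+\chi2^j/d)$.

In prediction, (2) gives $\sum_Iw_IE_I\le CJ_g(k)$. In control, the same bound applies to the levels with $2^j\le kd$. Each remaining level has total weight at most $C2^j/d$, and so contributes at most $C\mu_j^2/d$ by (2). These contributions sum to at most $C/d$.

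Write $J^\star=J_g(k)+\chi/d$ and $Y_t=\sum_ig_iA_{t-i}x^\perp_{t-i}$. Since $\|Y_t-(g*y)_t\|\le\chi$, we obtain

$$
\sum_{t=1}^n\mathbb E\|\mathbb E[Y_t\mid N_t]\|^2\le CnpJ^\star . \tag{13}
$$

Let $S_t=\sum_{s<t}\xi_sY_s$ and $\bar S_t=\mathbb E[S_t\mid N_t]$. Because $\zeta_t$ is independent of $(S_t,Y_t,N_t)$,

$$
\mathbb E[S_{t+1}\mid N_t,\zeta_t]=\bar S_t+\xi_t\,\mathbb E[Y_t\mid N_t].
$$

The two terms are orthogonal, and $N_{t+1}$ is a function of $(N_t,\zeta_t)$. Jensen's inequality, induction, and (13) give

$$
\mathbb E\|\bar S_{n+1}\|^2\le CnpJ^\star . \tag{14}
$$

This bound also holds after averaging over $\mathcal G$.

Now let $m(\theta)=\mathbb E_\theta\hat\theta$ for $\theta\in\mathbb R^d$. The actions are functions of the observations and the seed, and these functions do not involve $\theta$. The score of the observations is therefore $\sum_t\xi_t\sum_ig_iA_{t-i}x_{t-i}$. For unit $\theta$, its projection orthogonal to $\theta$ is $S_{n+1}$.

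Given the features and the seed, all regressors are bounded by $\max_t\|x_t\|$, so we may differentiate the Gaussian likelihood under the integral. The resulting directional derivatives are continuous and bounded by the integrable variable $\sqrt n\max_t\|x_t\|$. Thus $m$ is continuously differentiable, and on the unit sphere

$$
\operatorname{tr}\big[(I-\theta\theta^\top)\nabla m(\theta)\big]=\mathbb E_\theta\langle\hat\theta,S_{n+1}\rangle=\mathbb E_\theta\langle\hat\theta-\theta,\bar S_{n+1}\rangle .
$$

The last equality holds because $S_{n+1}\perp\theta$ and $\hat\theta$ is a function of $(N_{n+1},\mathcal G)$.

Average over $\theta$ uniform on the sphere, and let $\bar{\mathcal R}$ be the agent's average squared error. By the divergence theorem on the sphere, the left side averages to $p\,\mathbb E\langle m(\theta),\theta\rangle=p(1-\bar{\mathcal R}/2)$. Cauchy–Schwarz and (14) give

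$$
p\,(1-\bar{\mathcal R}/2)\le\sqrt{CnpJ^\star\bar{\mathcal R}} .
$$

Hence either $\bar{\mathcal R}\ge1$ or $\bar{\mathcal R}\ge cp/(nJ^\star)$. Since $p\ge d/2$, the lower bound follows.

**Upper bound.** Any unit vector has squared error at most $4$. Normalizing an estimate at most doubles its distance from $\theta$.

Take $A_t=1$, and apply Propositions 2 and 3 with budget $k'=\lfloor k/C_1\rfloor$ for a large absolute constant $C_1$. The assumption on $k$ ensures that $k'\ge L+1$, and (2) gives $J_g(k')\ge cJ_g(k)$. If the traces exceed their allotted space, the agent stops and outputs a fixed vector. This adds at most $4/n$ to the error.

To store $\tilde\theta$, round each coordinate of each increment to a multiple of $n^{-2}$, and keep the sums modulo $4$, represented in $[-2,2)$. This uses $O(\log n)$ bits per coordinate. Rounding changes a coordinate by at most $1/n$. Reduction modulo $4$ has no effect if that coordinate's error is below one, and otherwise at most triples it. Since $J_g(k)\le1$, the total squared error is at most $Cd/(nJ_g(k))$.

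In control, a second agent is available. It uses $d$ phases of length $\ell=\lfloor n/d\rfloor\ge8T$. In phase $q$, it plays the sign of the $q$th feature and averages the rewards after the first $T$ steps. Within a phase, the variables $A_t\theta^\top x_t$ are independent, with mean $\sqrt{2/\pi}\,\theta_q$ and variance at most one. The average reward therefore has mean $\sqrt{2/\pi}\,\theta_q$ and variance at most $2/(\ell-T)$. Rescaling the averages and storing them as above gives squared error at most $Cd^2/n$. The better of the two agents attains the claimed bound. ∎

### A.5 Proof of Proposition 4

By (2), $J_g(k)\le1/W$ and $J_g(k)\le k\max_j2^{-j}\mu_j^2$. Since $\mu_j=0$ unless $2^{j+1}>\tau$, the second bound is at most $2k/\tau$. Thus $1/J_g(k)\ge c(W+\tau/k)$.

For the converse, at least half of the mass of $g$ lies in $((\tau+W)/2,\tau+W]$. This interval meets at most three tents, each with $2^j\le2(\tau+W)$. One of them has $\mu_j\ge1/6$. Because $g^{(j)}$ is nonnegative and supported within $W$ consecutive lags, $|\widehat{g^{(j)}}|\ge\mu_j/\sqrt2$ on $[0,1/(8W)]$.

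The leftmost $\min\{k,2^j\}$ nodes at level $j$, together with their ancestors, number at most $2k+L\le3k$. Their total energy is at least $c\min\{k/(\tau+W),1/W\}$. Applying (2) completes the proof. ∎

### A.6 Proof of Theorem 2

For $0\le\omega\le2^{-j}/16$ and $1\le i<2^{j+1}$, we have $2\pi i\omega\le\pi/4$. The node $[0,2^{-j})$ therefore has energy at least $2^{-j}\mu_j^2/32$. These nodes form a path, so for $k\ge L+1$,

$$
\frac1{32}\sum_j2^{-j}\mu_j^2\le J_g(k)\le k\max_j2^{-j}\mu_j^2 . \tag{15}
$$

*Part 1.* If $h$ satisfies the recency heuristic, then

$$
\langle g,h\rangle\le\sum_j\mu_j\,h_{\lceil2^{j-1}\rceil},\qquad
\sum_j2^jh_{\lceil2^{j-1}\rceil}^2\le C\|h\|^2 .
$$

Cauchy–Schwarz and (15) give $\operatorname{eff}_g(h)\le CJ_g(k)$. In the other direction, the curve $h_i=\exp(-i/2^j)$ has $\langle g,h\rangle\ge\exp(-2)\mu_j$ and $\|h\|^2\le2^j$. Hence $\operatorname{Exp}(g)\ge c\max_j2^{-j}\mu_j^2$, and (15) gives the upper bound.

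*Part 2.* Take $h=g$ in part 1 and use (2).

*Part 3.* We have $\langle g,h^\star\rangle\ge\exp(-2)\,2^{-j/2}\mu_j$ for every $j$, and

$$
\|h^\star\|^2\le\sum_{j,j'=0}^L\frac{2^{-(j+j')/2}}{2^{-j}+2^{-j'}}\le\sum_{j,j'=0}^L2^{-|j-j'|/2}\le C(L+1).
$$

The first claim follows from (15).

For the second, the ratios $h_i^2/\|h\|^2$ sum to one. So some $i\in[k,T]$ satisfies

$$
\frac{h_i^2}{\|h\|^2}\,\sum_{s=k}^T\frac1s\le\frac1i .
$$

Let $g$ be the point mass at this lag. Then $\ln(T/k)\operatorname{eff}_g(h)\le1/i$, while Proposition 4 gives $J_g(k)\ge ck/i$. ∎
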